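# The cost of simultaneous primal and polar outer approximation in canonical DC problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Oracle-based outer approximation algorithms for the canonical DC problem enclose both a level set and the polar of the reverse constraining set in polyhedra. The paper studies how many linear inequalities in the original variables these polyhedra need when the optimal level set has at most $N$ vertices and the reverse constraining set has at most $N$ facets. If only one of the two sets is approximated, whichever it is, $N$ inequalities are enough. If both are approximated, then for every dimension $n\ge 450$, every $N\ge c_0n$ and every stopping tolerance there is a regular instance which requires $(N/c_0n)^{n/100}$ inequalities, where $c_0$ is an absolute constant. Up to constants in the base and in the exponent, this is the cost of complete vertex enumeration. The effect of the tolerance is also determined. If $N=n^4$ and the tolerance is $n^{-\alpha}$ times a given bound on the width of the instance, with $\alpha>0$ fixed, the worst-case number of inequalities is $\exp(n^{\min\{1,(1+\alpha)/2\}+o(1)})$.

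**Keywords** DC problems · Polar set · Cutting plane algorithms · Lower bounds · Nested polytopes

## 1 Introduction

The canonical DC (CDC) problem asks for the minimum of a linear function over the points of a convex set $\Omega$ which are not interior to a second convex set $C$. Under a regularity assumption, a feasible value $\gamma$ is optimal exactly when the corresponding level set $D(\gamma)$ of $\Omega$ is contained in $C$. Cutting plane algorithms prove this inclusion by means of polyhedra.

The classical methods approximate one of the two sets. Tuy's outer approximation algorithms enclose $D(\gamma)$ in a polyhedron and compare it with $C$ [22]. Polyhedral annexation works instead with an outer approximation of the polar set $C^*$ (see [23]). Bigi, Frangioni and Zhang [2] unified and extended these approaches by approximating both sets at once. Their six algorithms refine $S\supseteq D(\gamma)$ and $Q\supseteq C^*$ until an oracle confirms that the scalar product does not exceed $1+\delta$ on $S\times Q$. The stopping criterion and the scheme were developed further in [3,4].

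Quantitative results on cutting planes in DC programming mainly concern the approximation of a single convex object. Upper bounds which are polynomial in $1/\delta$, with an exponent proportional to the dimension, are given in [20]. They are refined in [19], where the exponent is also shown to be sharp for the uniform approximation of quadratic functions. Lower bounds for testing the inclusion between convex bodies given by membership oracles can be found in [6]. In these lower bounds the difficulty comes from curvature or from lack of information, so they do not show whether approximating two sets is more expensive than approximating one.

In this paper we show that it can be exponentially more expensive. We consider instances in which $\Omega$ and the optimal level set have at most $N$ vertices and $C$ has at most $N$ facets. They can be solved through $N$ linear programs, and either one-sided approximation can prove optimality with $N$ inequalities. Nevertheless, for $n\ge450$ and $N\ge c_0n$, two-sided polyhedral approximation may need $(N/c_0n)^{n/100}$ inequalities (Theorem 1). The bound holds for any rule for selecting cuts and any implementation of the oracle.

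We then determine how much a larger tolerance can help. Let $W\ge2$ be an upper bound on $1-vz$ for $z$ in the optimal level set and $v\in C^*$. For $N=n^4$ and $W/\delta$ at least a constant multiple of $\ln^3 n$, the logarithm of the worst-case number of inequalities is $\min\{n,\sqrt{nW/\delta}\}$ up to powers of $\ln n$ (Theorems 2 and 3).

Theorem 1 has a purely geometric consequence: between a polytope with $O(n)$ vertices and a larger one with $O(n)$ facets, every polytope may have exponentially many vertices or facets. The closest earlier result we know is the inequality of Figiel, Lindenstrauss and Milman [7]. It forces a centrally symmetric polytope to have $\exp(c\sqrt n)$ vertices or facets, and this order is attained (see [7,17]). The bound obtained here has exponent linear in $n$, and it grows with $N$ in fixed dimension.

Section 2 recalls the problem and defines the certificates produced by the algorithms. Section 3 gives general conditions which force certificates to be large, followed by two constructions which satisfy them. Section 4 proves the corresponding upper bound. The last section discusses the consequences and the limits of the results.

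## 2 The canonical DC problem and its certificates

We write $xy$ for the scalar product, $\|x\|$ for the Euclidean norm, $e_i$ for the unit vectors and $[k]$ for $\{1,\dots,k\}$. Given an index set $P$, $\chi(P)$ is its incidence vector, and $x_P$ is obtained from $x$ by setting the entries outside $P$ to zero. We often use Hoeffding's inequality [9]: if $\sigma$ is uniform in $\{-1,1\}^k$ and $t\geq0$, then $\Pr[g\sigma>t\|g\|]\le e^{-t^2/2}$.

Consider the problem

$$\text{(CDC)}\qquad \gamma^*=\min\{dx \mid x\in\Omega\setminus \operatorname{int} C\},$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, and $C\subseteq\mathbb R^n$ is compact and convex. As in [2], we suppose that the problem is feasible and that

$$0\in\operatorname{int}\Omega\cap\operatorname{int}C,\qquad dx>0\quad\forall x\in\Omega\setminus\operatorname{int}C, \tag{1}$$

$$\gamma^*=\inf\{dx\mid x\in\Omega\setminus C\}. \tag{2}$$

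Condition (2) is called regularity. Let

$$D(\gamma)=\{x\in\Omega\mid dx\le\gamma\},\qquad C^*=\{v\mid vx\le1\ \ \forall x\in C\}.$$

Then $\gamma^*>0$ and $D(\gamma^*)\subseteq C$, that is, $vz\le1$ on $D(\gamma^*)\times C^*$.

The algorithms of [2] maintain a value $\gamma\ge\gamma^*$ and two sets $S\supseteq D(\gamma)$ and $Q\supseteq C^*$. Their oracle has a relative tolerance $\varepsilon$ and an absolute tolerance $\varepsilon'$, and they can stop only if

$$vz\le 1+\delta\qquad\forall (z,v)\in S\times Q, \tag{3}$$

where $\delta=\varepsilon'/\varepsilon$. Since $D(\gamma^*)\subseteq D(\gamma)$, this motivates the following notion.

**Definition 1** A *$\delta$-certificate* is a pair of polyhedra $S\supseteq D(\gamma^*)$ and $Q\supseteq C^*$ satisfying (3). We denote by $\kappa(\delta)$ the least total number of linear inequalities in $\mathbb R^n$ which describe a $\delta$-certificate.

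With the updates described in [2], each of the six algorithms adds at most five inequalities between two calls to the oracle. These are two supporting hyperplanes, the objective cut, and the cuts numbered (28) and (31) there. Hence, if the starting sets are polyhedra with $m_0$ inequalities in total, the number of calls is at least

$$(\kappa(\delta)-m_0)/5. \tag{4}$$

**Definition 2** An *$N$-instance* is an instance of (CDC) satisfying (1) and (2) in which $\Omega$ and $D(\gamma^*)$ are polytopes with at most $N$ vertices and $C$ is a polytope with at most $N$ facets. The *width* of an instance is

$$\max\{1-vz\mid z\in D(\gamma^*),\ v\in C^*\}.$$

The width is the range of the objective function of the exact oracle problem, so it provides the scale against which $\delta$ should be measured. It is at most 2 when $C=-C$.

**Proposition 1** *Every $N$-instance has a $0$-certificate in which $Q=C^*$ and $S$ has at most $N$ facets, and one in which $S=D(\gamma^*)$ and $Q$ has at most $N$ facets. Moreover, for all $\delta\ge0$,*

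$$\kappa(\delta)\le N+2\binom{N}{\lfloor n/2\rfloor}. \tag{5}$$

*Proof* Take the pairs $(C,C^*)$ and $(D(\gamma^*),D(\gamma^*)^*)$. The facets of $C^*$ correspond to the vertices of $C$. By the Upper Bound Theorem [16], an $n$-dimensional polytope with at most $N$ facets has at most $2\binom{N}{\lfloor n/2\rfloor}$ vertices. □

One-sided certificates are also easy to find. For instance, keep $Q=C^*$. Whenever $z\in S$ and a vertex $w$ of $C^*$ satisfy $wz>1$, replace $\gamma$ by the smaller of $\gamma$ and $\inf\{dx\mid x\in\Omega,\ wx\ge1\}$, and add $wx\le1$ to $S$. This cut is valid for the new level set (see [2, Lemma 12]), and no vertex is used twice.

## 3 Lower bounds

We first state abstract conditions which make $\kappa(\delta)$ large. We then introduce a combinatorial tool and use it to satisfy the conditions in two different ways.

### 3.1 General conditions

We look for a random pair of points which always violates (3), although any fixed valid cut removes it only with small probability.

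**Definition 3** Let $\omega\in(0,1]$ and $\pi>0$. A *$(p,M,\omega,\pi)$-fooling system* consists of two sets $A,B\subseteq\mathbb R^p$, each containing $0$ and having at most $M$ elements, and a finitely supported random pair $(x,y)$ in $\mathbb R^p\times\mathbb R^p$, such that:

(i) $0\le ab\le1$ for all $a\in A$ and $b\in B$;

(ii) $xy\le-\omega$ always holds;

(iii) $\Pr[f(x)<0]\le\pi$ for every affine function $f$ which is nonnegative on $A$, and the same holds for $y$ and $B$.

**Lemma 1** *Suppose that a $(p,M,\omega,\pi)$-fooling system exists. Then, for all $n\ge p+2$ and $\delta>0$, there is a $(2M+4n)$-instance in $\mathbb R^n$ with width at most $\max\{2,4\delta/\omega\}$ and $\kappa(\delta)\ge1/\pi$.*

*Proof* Appending zero coordinates, we can suppose $p=n-2$. Define two affine maps from $\mathbb R^p$ to $\mathbb R^{n-1}$ by

$$\alpha(a)=(1-\delta,\ 3\delta a/\omega),\qquad \beta(b)=(1,-b).$$

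Since $\alpha(a)\beta(b)=1-\delta-3\delta\,ab/\omega$, conditions (i) and (ii) give

$$1-4\delta/\omega\le\alpha(a)\beta(b)<1\quad\forall (a,b)\in A\times B,\qquad \alpha(x)\beta(y)\ge1+2\delta. \tag{6}$$

Let $K$ be the convex hull of $\alpha(A)$ and the points $\pm\tau e_i$, $i\in[n-1]$, and let $L$ be the convex hull of $\beta(B)$ and the same points. Put $W=\max\{2,4\delta/\omega\}$. If $\tau>0$ is small enough, then $1-W\le vz<1$ on $K\times L$. In particular, $K\subseteq\operatorname{int}L^*$. Set

$$\Omega=K\times[-1/2,2],\qquad C=L^*\times[-1,1],\qquad d=e_n. \tag{7}$$

Both sets are polytopes with the origin in their interior. We have $\Omega\setminus\operatorname{int}C=K\times[1,2]$ and $\Omega\setminus C=K\times(1,2]$, so (1) and (2) hold with $\gamma^*=1$. Furthermore,

$$D(\gamma^*)=K\times[-1/2,1],\qquad C^*=\operatorname{conv}\big((L\times\{0\})\cup\{\pm e_n\}\big).$$

The bounds on the width and on the numbers of vertices and facets follow.

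Let $(S,Q)$ be a $\delta$-certificate. By (6), either $(\alpha(x),0)\notin S$ or $(\beta(y),0)\notin Q$. Each inequality of $S$ holds at $(\alpha(a),0)$ for all $a\in A$, so by (iii) it fails at $(\alpha(x),0)$ with probability at most $\pi$. The same argument applies to $Q$. Therefore, there are at least $1/\pi$ inequalities. □

In (7) the inclusion $D(\gamma)\subseteq(1+\delta)C$, for $\delta<1$, is equivalent to $\gamma\le\gamma^*+\delta$. Thus the lower bounds do not depend on any ill-conditioned relation between the tolerance and the error in the objective value.

### 3.2 Quorum systems

Conditions (i) and (ii) require opposite signs, while (iii) says that a single inequality can hardly distinguish $x$ from a point of $\operatorname{conv}A$. We reconcile them through a set of resources which is sufficient for any small group of clients, but not for all the clients together. The use of intersecting majorities in an expanding graph is borrowed from the memory simulation of Upfal and Wigderson [24].

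**Definition 4** A *$(k,r,\ell,s)$-quorum system* consists of nonempty families $\mathcal T_1,\dots,\mathcal T_k$ of subsets of $[r]$ such that:

(a) $|T\cap T'|\ge\ell$ for all $i\in[k]$ and $T,T'\in\mathcal T_i$;

(b) for every $I\subseteq[k]$ with $|I|\le s$ there are pairwise disjoint sets $T_i\in\mathcal T_i$, $i\in I$.

The useful case is $r<k\ell$, in which (b) cannot hold for $I=[k]$.

**Lemma 2** *For every even $k\ge6$ there is a $(k,37k/2,19,\lfloor 6k/25\rfloor)$-quorum system in which each family consists of $\binom{37}{28}$ sets of size 28.*

*Proof* By [15], for every $\Delta\ge3$ and every even $k$ there is a $\Delta$-regular bipartite multigraph on $k$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{\Delta-1}$. Take $\Delta=37$, so that this bound is 12. Identify the edges with $[37k/2]$, and let $\mathcal T_i$ consist of all sets of 28 edges incident to vertex $i$. Two such sets share at least 19 edges, which proves (a).

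Let $e(U)$ be the number of edges with both ends in a set $U$ of at most $6k/25$ vertices. Splitting $\chi(U)$ into a constant vector and a vector orthogonal to it, we get

$$2e(U)\le 37\frac{|U|^2}{k}+12\Big(|U|-\frac{|U|^2}{k}\Big)\le18|U|.$$

Now fix $I$ with $|I|\le6k/25$. Any set $F$ of edges inside $I$ has at least $|F|/9$ end points. By Hall's theorem, each edge inside $I$ can be assigned to one of its ends so that no vertex receives more than 9 edges. For $i\in I$, let $T_i$ consist of 28 edges which are incident to $i$ but not assigned to $i$. An edge common to $T_i$ and $T_j$ would lie inside $I$ and be assigned to neither end. Hence these sets are pairwise disjoint. □

### 3.3 Instances for an arbitrary tolerance

We attach a polygon with $q$ vertices to each client. The midpoints of its edges are available freely, while a vertex is available only together with a quorum. A valid inequality can then exclude at most one vertex of each polygon, and it has to guess more than $s$ random vertices correctly in order to remove the random point.

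**Proposition 2** *Suppose that there is a $(k,r,\ell,s)$-quorum system with $r<k\ell$ and at most $m$ sets in each family. For every integer $q\ge3$ there is a fooling system with*

$$p=3k+r,\qquad M=kq(m+1)+r+1,\qquad \pi=\binom{k}{s+1}q^{-(s+1)}.$$

*For the quorum systems of Lemma 2 one can take $\omega\ge 1/(30000\,kq^2)$.*

*Proof* For $t\in[q]$ let $u(t)=(1,t,t^2)$ and $w(t)=(2t^2-1,-4t,2)$, so that

$$u(t)w(t')=2(t-t')^2-1. \tag{8}$$

This is $-1$ if $t=t'$ and at least 1 otherwise. Let $t^+$ be the cyclic successor of $t$ in $[q]$. The points $u(t)$ lie on a parabola, so they are the vertices of a convex polygon with edges $[u(t),u(t^+)]$. The same is true for the points $w(t)$.

Write $\mathbb R^p=(\mathbb R^3)^k\times\mathbb R^r$. Let $u_i(t)$ and $w_i(t)$ be the copies of $u(t)$ and $w(t)$ in the $i$-th factor, and regard $e_j$ and $\chi(T)$ as vectors of the last factor. With $i\in[k]$, $t\in[q]$, $T\in\mathcal T_i$ and $j\in[r]$, define

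$$A=\Big\{0,\ \ \tfrac12\big(u_i(t)+u_i(t^+)\big),\ \ u_i(t)+\chi(T),\ \ e_j\Big\},$$

$$B_0=\Big\{0,\ \ \tfrac12\big(w_i(t)+w_i(t^+)\big),\ \ w_i(t)+\chi(T)/\ell,\ \ e_j/\ell\Big\}.$$

All products between $A$ and $B_0$ are nonnegative. Indeed, a negative term can arise only between two vectors with the same index $i$. If one of them is a midpoint, the product is nonnegative by (8), since $t\neq t^+$. Otherwise, it is at least $-1+|T\cap T'|/\ell\ge0$ by (a). Let $\Lambda\ge1$ be an upper bound on these products and set $B=B_0/\Lambda$. Then (i) holds.

Choose $t_1,\dots,t_k$ independently and uniformly in $[q]$, and let

$$X=\sum_{i=1}^k u_i(t_i)+\chi([r]),\qquad Y=\sum_{i=1}^k w_i(t_i)+\chi([r])/\ell.$$

Since $XY=-k+r/\ell<0$, the points $x=X/(k+r)$ and $y=Y/(\Lambda(k+r))$ satisfy (ii) with

$$\omega=\frac{k-r/\ell}{\Lambda(k+r)^2}.$$

For the systems of Lemma 2 we have $k-r/\ell=k/38$ and $k+r=39k/2$, and we can take $\Lambda=2q^2$. This gives the stated bound on $\omega$.

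Let $f$ be affine and nonnegative on $A$. The vertices of a convex polygon at which $f$ is negative are cyclically consecutive. As $f$ is nonnegative at the midpoints of the edges, for each $i$ there is at most one $t$ with $f(u_i(t))<0$. Therefore, the set

$$I=\{i\in[k]\mid f(u_i(t_i))<0\}$$

has more than $s$ elements with probability at most $\pi$.

If $|I|\le s$, take the disjoint sets $T_i$ provided by (b) and write

$$X=\sum_{i\in I}\big(u_i(t_i)+\chi(T_i)\big)+\sum_{i\notin I}u_i(t_i)+\sum_{j\notin\bigcup_{i\in I}T_i}e_j .$$

There are at most $k+r$ summands, and $f$ is nonnegative at each of them and at $0$. Since $x$ is a convex combination of these points, $f(x)\ge0$. The same argument applies to $B$ and $y$, so (iii) holds. □

**Theorem 1** *There is an absolute constant $c_0$ with the following property. For all integers $n\ge450$ and $N\ge c_0n$ and all $\delta>0$, there is an $N$-instance in $\mathbb R^n$ with width at most $\max\{2,\delta N^2\}$ such that*

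$$\kappa(\delta)\ge\Big(\frac{N}{c_0n}\Big)^{n/100}.$$

*Proof* Let $m=\binom{37}{28}$ and $c_0=24m$. Let $k$ be the largest even integer with $43k/2\le n-2$, and let $q=\lfloor N/(mn)\rfloor$. Then $q\ge24$ and $q\ge N/(2mn)$.

Apply Proposition 2 to the system of Lemma 2. We have $p=43k/2\le n-2$, and

$$2M+4n\le 2kq(m+1)+6n\le mnq\le N,\qquad 4/\omega\le120000\,kq^2\le N^2 .$$

Thus Lemma 1 provides an $N$-instance of the required width.

The choice of $k$ gives $k>2(n-45)/43$, and hence

$$s+1>\frac{6k}{25}\ge\frac{n-45}{90}\ge\frac n{100}.$$

Since $25e/6<12$ and $c_0n\le N$, we obtain

$$\pi\le\Big(\frac{ek}{(s+1)q}\Big)^{s+1}\le\Big(\frac{12}{q}\Big)^{s+1}\le\Big(\frac{c_0n}{N}\Big)^{n/100}. \qquad □$$

Together with (5), this shows that the worst-case value of $\ln\kappa(\delta)$ has exact order $n\ln(N/n)$ for $n\ge450$ and $N\ge2c_0n$.

**Corollary 1** *For $n\ge450$ and $N\ge c_0n$ there are full-dimensional polytopes $P_1\subseteq P_2$ in $\mathbb R^n$, where $P_1$ has at most $N$ vertices and $P_2$ has at most $N$ facets, such that every polytope $P$ with $P_1\subseteq P\subseteq P_2$ has at least $(N/c_0n)^{n/100}$ vertices and facets in total.*

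*Proof* Take $P_1=D(\gamma^*)$ and $P_2=C$ from Theorem 1. The pair $(P,P^*)$ is a $0$-certificate, and the facets of $P^*$ correspond to the vertices of $P$. □

The constants have not been optimized. A superlinear gap already appears in small dimension.

*Example 1* The families $\mathcal T_1=\mathcal T_2=\{\{1\}\}$ form a $(2,1,1,1)$-quorum system with $r<k\ell$. By Proposition 2 and Lemma 1, for all $q\ge3$ and $\delta>0$ there is an $(8q+40)$-instance in $\mathbb R^9$ with $\kappa(\delta)\ge q^2$.

### 3.4 Instances of prescribed width

In the previous construction $X$ is a sum of at least $k$ vectors, which forces $\omega=O(1/k)$. To cover larger ratios between the tolerance and the width, we replace the free vectors of single clients by vectors which serve whole groups of clients. The total weight then drops to about $s$, and $\omega$ rises to about $k/s^2$.

In this subsection $k$ is larger than a suitable absolute constant, and the integers $\ell$, $s$ and $r$ satisfy

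$$\ell=\lceil\ln k\rceil,\qquad \sqrt k\le s\le \frac{k}{256\,\ell},\qquad r=128\,\ell s. \tag{9}$$

The next lemma is the standard random construction of expanders (see [10]), with an additional bound on overlaps.

**Lemma 3** *There are subsets $\Gamma_i$ and $\Gamma_i'$ of $[r]$, $i\in[k]$, all of size $4\ell$, such that:*

(i) *for every $I\subseteq[k]$ with $|I|\le s$ there are pairwise disjoint sets $T_i\subseteq\Gamma_i$, $i\in I$, of size $3\ell$, and the same holds for the sets $\Gamma'_i$;*

(ii) *the groups $G_j=\{i\mid j\in\Gamma_i\}$ and $G'_j=\{i\mid j\in\Gamma'_i\}$ satisfy $|G_j\cap G'_{j'}|\le\ell$ for all $j,j'\in[r]$.*

*Proof* Split $[r]$ into $4\ell$ blocks of size $32s$. Form each of the $2k$ sets by choosing one element from each block, uniformly and independently.

Fix $I$ with $1\le|I|=m\le s$, and reveal one at a time the $4\ell m$ choices for the sets $\Gamma_i$, $i\in I$. Each choice repeats an earlier one with conditional probability at most $m/(32s)$. If the union of these sets has fewer than $3\ell m$ elements, there are at least $\ell m$ repetitions. This has probability at most

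$$\binom{4\ell m}{\ell m}\Big(\frac m{32s}\Big)^{\ell m}\le\Big(\frac{em}{8s}\Big)^{\ell m}\le\Big(\frac{m}{es}\Big)^{\ell m}\le\Big(\frac m{ks}\Big)^m .$$

There are at most $(ek/m)^m$ sets $I$ of size $m$, so the total probability is at most $\sum_{m\ge1}(e/s)^m$, which tends to zero as $k$ grows. The same holds for the sets $\Gamma_i'$. Outside these events, Hall's theorem gives (i).

Each $i$ belongs to $G_j\cap G'_{j'}$ independently with probability $(32s)^{-2}\le1/(1024k)$. Hence this intersection has $\ell$ or more elements with probability at most $1024^{-\ell}\le k^{-6}$. As there are $r^2\le k^2$ pairs $(j,j')$, both properties hold with positive probability. □

**Proposition 3** *Under (9) there is a fooling system with*

$$p=2k+r\le\frac{5k}2,\qquad M=k^4,\qquad \omega=\frac{k}{2^{17}\ell^3s^2},\qquad \pi=e^{-s/256}.$$

*Proof* Take a Hadamard matrix whose order is the power of two in $[k,2k)$. Let $\mathcal H\subseteq\{-1,1\}^k$ consist of its rows, truncated to the first $k$ entries, and their opposites. Since the columns are orthogonal, the average of $(uh)^2$ over the truncated rows $u$ equals $\|h\|^2$. Therefore,

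$$\min\{uh\mid u\in\mathcal H\}\le-\|h\|\qquad\forall h\in\mathbb R^k. \tag{10}$$

A *piece* is a nonempty intersection of a group $G_j$ with an interval of $[k]$. Let $A\subseteq\mathbb R^k\times\mathbb R^k\times\mathbb R^r$ consist of $0$ and the vectors of the following three types:

1. $(\pm3e_i,\ e_i,\ \chi(T))$, where $i\in[k]$, $T\subseteq\Gamma_i$ and $|T|=3\ell$;
2. $(u_P/3,\ \chi(P),\ 0)$, where $P$ is a piece and $u\in\mathcal H$;
3. $(0,0,e_j)$, where $j\in[r]$.

Define $A'$ in the same way, except that its pieces are taken from the groups $G'_j$. The vectors of type 1 are the same in $A$ and $A'$.

There are at most $2k(4e)^\ell=O(k^{3.4})$ vectors of type 1. A piece is determined by its least element $i$, its largest element and an index $j\in\Gamma_i$, so there are at most $16\ell k^3$ vectors of type 2. Thus $|A|\le k^4$, and likewise $|A'|\le k^4$.

*Conditions (i) and (ii).* Let $J(a^1,a^2,a^3)=(-a^1,a^2,4a^3/\ell)$, and consider the product $a(Ja')$ for $a\in A$ and $a'\in A'$.

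- For two vectors of type 1 with the same index, $2\ell\le|T\cap T'|\le3\ell$, so the product lies between $-9+1+8=0$ and 22. For different indices it lies in $[0,12]$.
- For one vector of type 1 and one of type 2, it is 0 or 2.
- For two vectors of type 2, it lies between 0 and $\frac{10}9|P\cap P'|\le2\ell$, by Lemma 3(ii).
- If a vector of type 3 is involved, it lies in $[0,4]$.

Since $\ell\ge11$ for large $k$, the sets $A$ and $B=JA'/(2\ell)$ satisfy (i).

Let $\sigma$ be uniform in $\{-1,1\}^k$, and set

$$X=(2\sigma,\chi([k]),\chi([r])),\qquad x=\frac X{2r},\qquad y=\frac{Jx}{2\ell}.$$

Then $X(JX)=-3k+512s\le-k$, so $xy\le-k/(8\ell r^2)=-\omega$.

*Condition (iii).* Let $f$ be affine and nonnegative on $A$, and let $h\in\mathbb R^k$ be the first block of its gradient. Order the indices by nonincreasing $|h_i|$, and split them in this order into batches $I_0,I_1,\dots$ of size $s$, the last one possibly shorter. Put

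$$I=I_0,\qquad g=h_{[k]\setminus I},\qquad \tau=\min_{i\in I}|h_i|.$$

By Lemma 3(i), choose sets $T_i\subseteq\Gamma_i$ of size $3\ell$, $i\in[k]$, which are pairwise disjoint within each batch.

Split each set $G_j\setminus I$ into at most $1+|G_j\cap I|$ pieces. The resulting list $\mathcal P$ has at most $r+4\ell s$ members, and it covers each $i\notin I$ exactly $4\ell$ times. For $P\in\mathcal P$, use (10) to choose $u^P\in\mathcal H$ with $u^Ph_P\le-\|h_P\|$. With the convention $\operatorname{sgn}0=1$, define

$$\bar X=\sum_{i\in I}\big(-3\operatorname{sgn}(h_i)e_i,\ e_i,\ \chi(T_i)\big)+\frac1{4\ell}\sum_{P\in\mathcal P}\big(u^P_P/3,\ \chi(P),\ 0\big)+\sum_{j\notin\bigcup_{i\in I}T_i}(0,0,e_j).$$

This is a nonnegative combination of elements of $A$ with total weight at most $34s+r\le2r$. Hence $f(\bar X/(2r))\ge0$. The last two blocks of $\bar X$ coincide with those of $X$, and therefore

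$$2rf(x)\ \ge\ 2h\sigma+3\sum_{i\in I}|h_i|+\frac1{12\ell}\sum_{P\in\mathcal P}\|h_P\|\ \ge\ 2g\sigma+\Delta, \tag{11}$$

where

$$\Delta=s\tau+\frac1{12\ell}\sum_{j=1}^r\|g_{G_j}\|.$$

We claim that $\Delta\ge\sqrt{s/32}\,\|g\|$. This is clear if $\tau\ge\|g\|/\sqrt s$, so suppose the opposite. Let

$$E_j=\{i\notin I\mid j\in T_i\}\subseteq G_j.$$

Each $E_j$ contains at most one index from each batch. Moreover, $h_i^2\le\tau^2$ for $i\in I_1$, while $h_i^2\le\|h_{I_{b-1}}\|^2/s$ for $i\in I_b$ with $b\ge2$. Thus

$$\|g_{E_j}\|^2\le\tau^2+\|g\|^2/s\le2\|g\|^2/s.$$

Each $i\notin I$ lies in exactly $3\ell$ of the sets $E_j$, so $\sum_j\|g_{E_j}\|^2=3\ell\|g\|^2$. It follows that

$$\sum_j\|g_{G_j}\|\ge\sum_j\|g_{E_j}\|\ge3\ell\sqrt{s/2}\,\|g\|,$$

which proves the claim.

By (11), $f(x)<0$ implies $g\sigma<-\sqrt{s/128}\,\|g\|$. By Hoeffding's inequality this has probability at most $e^{-s/256}$.

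Finally, the statement for $B$ and $y$ is equivalent to the same statement for $A'$ and $x$. It is proved as above with the groups $G_j'$, choosing $T_i\subseteq\Gamma_i$ for $i\in I$ and $T_i\subseteq\Gamma'_i$ for $i\notin I$. □

**Theorem 2** *There is an absolute constant $c_1$ with the following property. If $n\ge c_1$, $W\ge2$, $\delta>0$ and $W/\delta\ge c_1\ln^3n$, then there is an $n^4$-instance in $\mathbb R^n$ with width at most $W$ such that*

$$\ln\kappa(\delta)\ge\frac1{c_1}\min\Big\{\frac{\sqrt{nW/\delta}}{\ln^{3/2}n},\ \frac n{\ln n}\Big\}.$$

*Proof* Take $k=\lfloor n/3\rfloor$, $\ell=\lceil\ln k\rceil$ and

$$s=\Big\lfloor\min\Big\{\sqrt{\frac{kW}{2^{19}\ell^3\delta}},\ \frac k{256\,\ell}\Big\}\Big\rfloor .$$

If $c_1$ is large enough, then (9) holds. The system of Proposition 3 satisfies $p\le n-2$, $2M+4n\le n^4$ and $4\delta/\omega\le W$. Lemma 1 gives $\ln\kappa(\delta)\ge s/256$. □

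## 4 Upper bounds

We now show that the term $\sqrt{nW/\delta}$ in Theorem 2 is correct up to logarithmic factors. The cuts are generated by a multiplicative weights process (see [1]) with few steps and few choices at each step. Entropy arguments of this kind are used in [13] to approximate an object by one with a short description. The square root comes from a balanced factorization of a low-rank matrix, as in [14,21].

In the next three lemmas, $A$ and $B$ are spanning subsets of $\mathbb R^m$, $m\ge2$, with at most $N$ elements each and $0\le ab\le1$ on $A\times B$. We fix

$$\eta\in[1/m,1],\qquad t=\sqrt{2\ln(24N)}.$$

### 4.1 Auxiliary results

**Lemma 4** *Let $\lambda$ and $\mu$ be probability distributions on $A$ and $B$ with means $\bar a$ and $\bar b$, and let $\rho=\bar a\bar b$. There is an invertible matrix $F$ such that the vectors $\tilde a=Fa$ and $\tilde b=F^{-\top}b$ satisfy:*

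(i) *$\|\tilde a\|^2\le\sqrt{2m/\eta}$ and $\|\tilde b\|^2\le\sqrt{2m/\eta}$ for all $a\in A$ and $b\in B$;*

(ii) *$\mathbb E_\lambda(\sigma\tilde a)^2$ and $\mathbb E_\mu(\sigma\tilde b)^2$ are at most $\sqrt{3m(\rho+\eta)}$ for all $\sigma\in\{-1,1\}^m$.*

*Proof* As in [12], choose a distribution on $A$ whose second moment matrix $\Sigma_0$ has maximal determinant. Differentiating $\ln\det((1-\tau)\Sigma_0+\tau aa^\top)$ at $\tau=0$ gives $a^\top\Sigma_0^{-1}a\le m$ for all $a\in A$. Define $\Sigma'_0$ in the same way for $B$, and set

$$\Sigma=\mathbb E_\lambda aa^\top+\eta\Sigma_0,\qquad \Sigma'=\mathbb E_\mu bb^\top+\eta\Sigma'_0 .$$

Write $\Sigma^{1/2}\Sigma'\Sigma^{1/2}=U\Delta^2U^\top$, with $U$ orthogonal and $\Delta$ positive diagonal. The matrix $F=\Delta^{1/2}U^\top\Sigma^{-1/2}$ satisfies

$$F\Sigma F^\top=F^{-\top}\Sigma'F^{-1}=\Delta .$$

Consequently,

$$\tilde a^\top\Delta\tilde a=a^\top\Sigma'a\le2,\qquad \tilde a^\top\Delta^{-1}\tilde a=a^\top\Sigma^{-1}a\le m/\eta,$$

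and the Cauchy–Schwarz inequality gives (i) for $\tilde a$.

Since $(ab)^2\le ab\le1$, we have

$$\operatorname{tr}\Delta^2=\operatorname{tr}(\Sigma\Sigma')\le\rho+2\eta+\eta^2\le3(\rho+\eta).$$

Thus $\mathbb E_\lambda(\sigma\tilde a)^2\le\sigma^\top\Delta\sigma=\operatorname{tr}\Delta\le\sqrt{3m(\rho+\eta)}$. The statements for $\tilde b$ are symmetric. □

**Lemma 5** *For any set $V$ of at most $N$ vectors of $\mathbb R^m$, there is a set $\mathcal S\subseteq\{-1,1\}^m$ with at most $m(m-1)+2$ elements such that*

$$|\sigma v|\le t\|v\|\quad\forall\sigma\in\mathcal S,\ v\in V,\qquad\quad \max_{\sigma\in\mathcal S}\sigma\xi\ge\|\xi\|/\sqrt2\quad\forall\xi\in\mathbb R^m .$$

*Proof* Call $\sigma$ good if $|\sigma v|\le t\|v\|$ for all $v\in V$. By Hoeffding's inequality, a uniform $\sigma$ fails to be good with probability at most $1/12$.

We have $\mathbb E(\sigma\xi)^2=\|\xi\|^2$ and $\mathbb E(\sigma\xi)^4\le3\|\xi\|^4$. By the Cauchy–Schwarz inequality, the vectors which are not good contribute at most $\|\xi\|^2/2$ to the second moment. Hence the average $Z$ of $\sigma\sigma^\top$ over the good vectors satisfies $\xi^\top Z\xi\ge\|\xi\|^2/2$ for all $\xi$.

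The symmetric matrices with unit diagonal form an affine space of dimension $m(m-1)/2$. By Carathéodory's theorem, $Z$ is a convex combination of at most $m(m-1)/2+1$ matrices $\sigma\sigma^\top$ with $\sigma$ good. Let $\mathcal S$ consist of these vectors and their opposites. □

### 4.2 A small family of cuts

For $h,h',x,y\in\mathbb R^m$, consider the potential

$$\Phi(h,h';x,y)=\Big(hx-\ln\sum_{a\in A}e^{ha}\Big)+\Big(h'y-\ln\sum_{b\in B}e^{h'b}\Big).$$

If it is positive, then either $h$ separates $x$ from $A$ or $h'$ separates $y$ from $B$. The next result shows that the potential can be increased by a move taken from a short list which does not depend on $(x,y)$.

**Lemma 6** *For every $(h,h')$ there is a list of at most $3m^2$ pairs $(g,g')$ such that, whenever $xy<-\eta$, one of them satisfies*

$$\Phi(h+g,h'+g';x,y)\ge\Phi(h,h';x,y)+\nu,\qquad\text{where }\ \nu=\frac{\sqrt{\eta/m}}{12\,t}.$$

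*Proof* Let $\lambda$ and $\mu$ be the distributions proportional to $e^{ha}$ and $e^{h'b}$, and take $\bar a$, $\bar b$, $\rho$ and $F$ from Lemma 4. Let $\mathcal S$ and $\mathcal S'$ be given by Lemma 5 for the sets $FA$ and $F^{-\top}B$. With $\theta=1/(3t\sqrt m)$, the list consists of

$$(-\bar b/4,\,0),\qquad(0,\,-\bar a/4),\qquad(\theta F^\top\sigma,\,0)\ \ (\sigma\in\mathcal S),\qquad(0,\,\theta F^{-1}\sigma)\ \ (\sigma\in\mathcal S').$$

It has at most $2m(m-1)+6\le3m^2$ members.

Every member of the form $(g,0)$ satisfies $ga\le1$ on $A$. This is clear for $g=-\bar b/4$. For the others, Lemma 4(i) and $\eta\ge1/m$ give $ga\le\theta t(2m/\eta)^{1/4}\le2^{1/4}/3$.

Put $\xi=x-\bar a$ and $\psi=y-\bar b$. Since $e^u\le1+u+u^2$ for $u\le1$, the move $(g,0)$ increases the potential by

$$gx-\ln\mathbb E_\lambda e^{ga}\ge g\xi-\mathbb E_\lambda(ga)^2. \tag{12}$$

The symmetric estimate holds for the moves $(0,g')$.

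Suppose first that $\bar b\xi\le-(\rho+\eta)/4$. As $\mathbb E_\lambda(a\bar b)^2\le\rho$, inequality (12) shows that $(-\bar b/4,0)$ increases the potential by at least $\eta/16\ge\nu$. The case $\bar a\psi\le-(\rho+\eta)/4$ is symmetric.

If neither case occurs, then

$$(F\xi)(F^{-\top}\psi)=\xi\psi=xy-\rho-\bar b\xi-\bar a\psi<-(\rho+\eta)/2 .$$

By symmetry we can suppose $\|F\xi\|^2\ge(\rho+\eta)/2$. Then some $\sigma\in\mathcal S$ satisfies $\sigma(F\xi)\ge\sqrt{\rho+\eta}/2$. By (12) and Lemma 4(ii), the corresponding move increases the potential by at least

$$\theta\sqrt{\rho+\eta}\,\Big(\frac12-\theta\sqrt{3m}\Big)\ge\frac{\theta\sqrt\eta}4=\nu,$$

where we used $\theta\sqrt{3m}=1/(\sqrt3\,t)\le1/4$. □

**Theorem 3** *There is an absolute constant $c_2$ such that every $N$-instance in $\mathbb R^n$ with width at most $W$ satisfies*

$$\ln\kappa(\delta)\le c_2\sqrt{nW/\delta}\ \ln^{5/2}N\qquad\text{for all }\ 0<\delta\le W.$$

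*Proof* Let $m=n+1\le N$ and $\eta=\delta/W$. If $\eta<1/m$, then $n\le\sqrt{nW/\delta}$ and the bound follows from (5). Otherwise, set

$$A=\{(1,z)/W\mid z\text{ is a vertex of }D(\gamma^*)\},\qquad B=\{(1,-v)\mid v\text{ is a vertex of }C^*\}.$$

Both sets span $\mathbb R^m$, and their products $(1-vz)/W$ lie in $[0,1]$.

Fix a list as in Lemma 6 for each pair $(h,h')$, and let $R=\lfloor2\ln N/\nu\rfloor+1$. At most $(3m^2)^R$ pairs can be reached from $(0,0)$ by $R$ successive moves. For each such pair $(h,h')$, impose on $z\in S$ and $v\in Q$ the inequalities

$$h(1,z)/W\le\max_{a\in A}ha,\qquad h'(1,-v)\le\max_{b\in B}h'b. \tag{13}$$

They are valid for $D(\gamma^*)$ and $C^*$, respectively.

Suppose that $z\in S$ and $v\in Q$ satisfy $vz>1+\delta$. Then $x=(1,z)/W$ and $y=(1,-v)$ satisfy $xy<-\eta$. Since $\Phi(0,0;x,y)\ge-2\ln N$, Lemma 6 provides a pair reached in $R$ moves at which the potential is positive. However, (13) makes both of its terms nonpositive, a contradiction.

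Hence $(S,Q)$ is a $\delta$-certificate and $\kappa(\delta)\le2(3m^2)^R$. The result follows from $R=O(\sqrt{m/\eta}\,\ln^{3/2}N)$. □

The bounds on the numbers of vertices and facets are essential in Theorem 3. The existence of short one-sided certificates alone is not sufficient.

*Example 2* Let $k=16s$ and $n=k+1$, and consider the instance (7) with

$$K=\{z\in\mathbb R^k\mid\|z\|_\infty\le1,\ \|z\|_1\le s\},\qquad L=K/(2s).$$

Since $|vz|\le1/2$ on $K\times L$, it satisfies (1) and (2) and has width at most 2. The box $S=[-1,1]^n$ forms a $0$-certificate with $Q=C^*$. The set $Q=\{(v,v_n)\mid 2s\|v\|_\infty+|v_n|\le1\}$, which has $4k$ facets, forms one with $S=D(\gamma^*)$.

Let $\sigma$ be uniform in $\{-1,1\}^k$. The product of $\sigma/2$ and $\sigma/(4s)$ is 2. Given $h$, define $I$, $g$ and $\tau$ as in the proof of Proposition 3. The maximum of $hz$ on $K$ is $\sum_{i\in I}|h_i|$, so a valid inequality with normal $h$ can fail at $\sigma/2$ only if $g\sigma>s\tau$. As $\|g\|^2\le k\tau^2$, this has probability at most $e^{-k/512}$. The same holds for $L$ and $\sigma/(4s)$. Hence $\kappa(\delta)\ge e^{k/512}$ for all $\delta<1$.

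### 4.3 Summary

Theorems 2 and 3, together with (5), give the dependence on the tolerance.

**Corollary 2** *Fix $\alpha>0$, and let $W\ge2$ and $\delta=Wn^{-\alpha}$. As $n\to\infty$, the largest value of $\kappa(\delta)$ over the $n^4$-instances in $\mathbb R^n$ of width at most $W$ is*

$$\exp\big(n^{\min\{1,(1+\alpha)/2\}+o(1)}\big).$$

The results are collected in Table 1.

**Table 1** Worst-case number of inequalities for $N$-instances in $\mathbb R^n$

| Approximated sets | Restrictions | Number of inequalities |
|---|---|---|
| $D(\gamma^*)$ only | none | at most $N$ |
| $C^*$ only | none | at most $N$ |
| both | any $\delta>0$, $n\ge450$, $N\ge2c_0n$ | $(N/n)^{\Theta(n)}$ |
| both | $N=n^4$, width at most $W$, $W\geq2$, $\delta=Wn^{-\alpha}$, fixed $\alpha\in(0,1]$ | $\exp(n^{(1+\alpha)/2+o(1)})$ |

## 5 Comparisons and conclusions

In [2] the oracle is identified as the likely computational bottleneck, and its approximate form is designed to avoid vertex enumeration. The concern is justified, since deciding whether a polyhedron given by inequalities is contained in the convex hull of given points is coNP-complete [8] (see also [11]). Our results reveal a second cost, which remains even if the oracle is free:

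- On the instances of Theorem 1, all six algorithms of [2] need at least $((N/c_0n)^{n/100}-m_0)/5$ oracle calls when started from polyhedra with $m_0$ inequalities, by (4). Other convergence conditions or deeper cuts cannot remove this cost, because no short certificate exists.
- The cost is due to approximating both sets. On the same instances, $N$ cuts suffice as soon as either set is kept exact. This is a reason to pass a set to the oracle through its vertices whenever such a short description is known.
- For $N=n^4$, the worst-case size of the certificates is subexponential when the tolerance is $n^{-\alpha}$ times the width bound with $\alpha<1$, and it is $\exp(n^{1+o(1)})$ when $\alpha\ge1$.

The lower bounds concern one pair of polyhedra described in the original variables. They do not apply to extended formulations, to nonlinear cuts or to methods which also branch. Two quantitative questions remain open. The best constant in the exponent of Theorem 1 lies between $1/100$ and $1/2$, and the logarithmic factors in Theorems 2 and 3 do not match.
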